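\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath,amsthm,mathtools,amssymb,hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eee}{\mathrm{e}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Hubs and the ensemble shift]{Largest eigenvalue of the configuration model with hubs\\ and non-universality of the ensemble shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For sparse random graphs with large and comparable degrees, the largest adjacency eigenvalue is known to be smaller by $1$ under hard degree constraints than under soft ones. We determine this shift when the degrees are not comparable. Let $\Delta$ be the largest degree, $m_1$ the sum of the degrees, and $\Lambda$ the root of an explicit equation in the degrees. Assuming that $\Lambda\Delta^2\log n\ll m_1$ and $\Lambda-\sqrt\Delta\gg\log n$, we show that the largest eigenvalue is $\Lambda+o(1)$ in the hard ensemble and $\Lambda+Z+o(1)$ in the soft ensemble. The number $Z$ is explicit and can be read off from the principal eigenvector. Every limit in $[0,1]$ occurs for $Z$, so the shift can vanish although ensemble equivalence is broken. For a power law with exponent $5/2$, cut off at a power of $n$ not exceeding $n^{1/3}$, we find $\Lambda\sim\sqrt\Delta\coth\vartheta$ and $Z\to2\vartheta/\sinh 2\vartheta$, with an explicit constant $\vartheta$.
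\end{abstract}


\maketitle

\section{Introduction and main results}

\paragraph{\bf Motivation.}

A degree sequence $\vec d=(d_i)_{i\in[n]}$ can be imposed on a random graph in two ways. The \emph{hard} (micro-canonical) ensemble $\Pro$ is uniform on the simple graphs with these degrees, i.e., it is the configuration model conditioned to be simple. The \emph{soft} (canonical) ensemble $\Pro^*$ maximises the entropy among the laws with expected degrees $\vec d$. In sparse regimes it is close to the Chung-Lu model. Write
\[
m_k=\sum_{i\in[n]}d_i^k,\qquad \Delta=\max_{i\in[n]}d_i,\qquad \nu=\frac{m_2}{m_1},
\]
and let $\lambda_1$ be the largest eigenvalue of the adjacency matrix $A$. For large degrees that are all of the same order and are $o(\sqrt n)$, Dionigi, Garlaschelli, Hazra and den Hollander \cite{DGHH} obtain
\begin{equation}\label{eq:old}
\Exp[\lambda_1]=\frac{m_2}{m_1}+\frac{m_1m_3}{m_2^2}-1+o(1).
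\end{equation}
The formula for the Chung-Lu model \cite{DGHHM} is the same without the last $-1$. The shift between the ensembles, first found for equal degrees in \cite{DGHM}, therefore depends neither on the scale nor on the profile of the degrees. We ask what this number $1$ measures, and whether it is still $1$ when the graph has hubs.

With hubs, even the leading order of $\lambda_1$ is a problem. For Erd\H{o}s-R\'enyi graphs it is the larger of the mean degree and the square root of the largest degree \cite{KS}. For the Chung-Lu model, Chung, Lu and Vu \cite{CLV} proved that $\lambda_1\sim\nu$ if $\nu\gg\sqrt\Delta\log n$ and that $\lambda_1\sim\sqrt\Delta$ if $\sqrt\Delta\gg\nu\log^2n$. They also showed that the maximum of the two is not the answer in general. For power laws the two regimes meet at exponent $5/2$. Bounds on the norm of the centred adjacency matrix \cite{CR,BBK} narrow the gap, but leave an error of order at least $\sqrt\Delta$. An extension of the finer results to power laws is proposed in \cite[Section 1.3]{DGHHM}. We know of no rigorous result that locates $\lambda_1$ up to $o(1)$, in either ensemble, when $\nu$ and $\sqrt\Delta$ diverge at the same rate. It is in this regime that the shift changes.

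\paragraph{\bf Main theorems.}

Throughout, $\vec d$ is graphical and depends on $n$, with $d_i\ge1$ and $\Delta\ge2$. Let $\Lambda=\Lambda(\vec d\,)$ be the solution of
\begin{equation}\label{eq:Lambda}
\frac1{m_1}\sum_{i\in[n]}\frac{d_i(d_i-1)}{\Lambda-\frac{d_i-1}{\Lambda-1}}=1,\qquad \Lambda>1,\quad\Lambda(\Lambda-1)>\Delta-1.
\end{equation}
It exists and is unique, because on this range the left-hand side decreases from $\infty$ to $0$. The left-hand side is at most $1$ at the point $\Delta$. Also $\Lambda>\sqrt\Delta$, so all denominators in \eqref{eq:Lambda} lie in $[\Lambda-\sqrt\Delta-1,\Lambda]$. Hence
\begin{equation}\label{eq:size}
\max\{\nu-1,\sqrt\Delta\}\le\Lambda\le\min\{\Delta,\nu+\sqrt\Delta\}.
\end{equation}

Equation \eqref{eq:Lambda} has its origin in the physics literature. For graphs with given expected degrees, Nadakuditi and Newman \cite{NN} derive non-rigorously the self-consistent equation $h=m_1^{-1}\sum_id_i/(z-d_ih)$, and locate the leading eigenvalue by $(z-1)h=1$. Newman, Zhang and Nadakuditi \cite{NZN} replace $d_i$ by $d_i-1$ in the denominator to approximate the spectral density of the configuration model. Combining the two prescriptions gives \eqref{eq:Lambda}.

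\begin{assumption}\label{ass}
$\mbox{}$\\
{\rm
(A1) {\bf Sparsity:} $\Lambda\Delta^2\log n\ll m_1$.\\
(A2) {\bf Separation from the largest star:} $\Lambda-\sqrt\Delta\gg\log n$.
}
\end{assumption}

\noindent
No lower bound on the smallest or the average degree is needed, and $\Lambda/\sqrt\Delta$ may tend to $1$. By \eqref{eq:size}, (A2) holds whenever $\nu-\sqrt\Delta\gg\log n$.

\begin{theorem}\label{thm:hard}
{\rm (a)} Subject to Assumption~\ref{ass}, $\Exp|\lambda_1-\Lambda|\to0$ as $n\to\infty$.\\
{\rm (b)} If only $\Delta^2\ll m_1$ and $\Lambda\gg\log n$, then
\[
\lambda_1=\Lambda+O_{\Pro}\Big(\log n+\frac{\Lambda\Delta^2}{m_1}\Big).
\]
In particular, $\lambda_1/\Lambda\to1$ in $\Pro$-probability.
\end{theorem}

For comparable degrees, Assumption~\ref{ass} reads $\log n\ll\Delta\ll\sqrt{n/\log n}$, and expanding \eqref{eq:Lambda} gives back \eqref{eq:old} in this range. To describe the soft ensemble, define
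\begin{equation}\label{eq:Z}
Z=\sum_{i\in[n]}\frac{d_i^2}{\Lambda^2-d_i}\Bigg/\sum_{i\in[n]}\frac{d_i^2(\Lambda^2+d_i)}{(\Lambda^2-d_i)^2}\ \in(0,1).
\end{equation}

\begin{theorem}\label{thm:shift}
Suppose that Assumption~\ref{ass} holds. Let $\Pro^*$ be either the canonical ensemble or the Chung-Lu model, in which the edges $ij$, $i\ne j$, are present independently with probabilities $d_id_j/m_1$.\\
{\rm (a)} We have $\Exp^*|\lambda_1-\Lambda-Z|\to0$, and therefore
\begin{equation}\label{eq:shift}
\Exp[\lambda_1]-\Exp^*[\lambda_1]=-Z+o(1).
\end{equation}
{\rm (b)} In the hard ensemble, every unit eigenvector $v$ belonging to $\lambda_1$ satisfies
\begin{equation}\label{eq:vector}
Z=1-\frac2{\lambda_1^2}\sum_{i\in[n]}d_iv_i^2+o_{\Pro}(1).
\end{equation}
\end{theorem}

Part (b) says what the shift measures. Take $v\ge0$ and consider the maximal entropy random walk, which has stationary law $(v_i^2)$ and steps from $i$ to a neighbour $j$ with probability $v_j/(\lambda_1v_i)$. The probability that a step of this walk reverses the previous one is $\lambda_1^{-2}\sum_id_iv_i^2$. So the shift is $-1$ plus twice the reversal probability. This probability is negligible for large comparable degrees, whereas it is close to $\frac12$ on a large star.

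\paragraph{\bf Breaking of ensemble equivalence.}

From now on, the \emph{shift} is the left-hand side of \eqref{eq:shift}.

\begin{corollary}\label{cor}
{\rm (a)} Suppose that Assumption~\ref{ass} holds and that $\limsup\Delta/\Lambda^2<1$. Then the shift tends to $-1$ if and only if $m_1^2m_3\ll m_2^3$.\\
{\rm (b)} Suppose that $d_i\in\{1,\Delta\}$ for all $i$, that $\Delta\le n^{1/3}$ and $\nu\gg\log n$, and that $\nu/\sqrt\Delta\to c\in[0,\infty)$. Then the shift tends to $-c/\sqrt{c^2+4}$.\\
{\rm (c)} Fix a probability distribution $(p_k)_{k\in\N}$ with $p_k\sim Ck^{-\tau}$, $C>0$, and fix $0<\chi\le\frac13$. Suppose that $np_k+O(1)$ vertices have degree $k$, uniformly for $2\le k\le\Delta=\lfloor n^\chi\rfloor$, and that all other vertices have degree $1$. If $2<\tau<\frac52$, then the shift tends to $-1$. If $\tau=\frac52$, then, with $\vartheta=\frac1{2C}\sum_kkp_k$,
\[
\frac{\Exp[\lambda_1]}{\sqrt\Delta}\to\coth\vartheta,\qquad
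\Exp[\lambda_1]-\Exp^*[\lambda_1]\to-\frac{2\vartheta}{\sinh2\vartheta}.
\]
\end{corollary}

Sequences as in (b) exist for every $c\ge0$: take $\Delta=\lfloor n^{1/3}\rfloor$ and about $\nu n/\Delta^2$ hubs. Thus every number in $[-1,0]$ is a limit of shifts. In all these examples the relative entropy of $\Pro$ with respect to the canonical ensemble is of order $n$ \cite{SMHG,GHR}, so ensemble equivalence is broken. A working hypothesis of \cite{DGHM}, discussed further in \cite{HM}, is that such breaking produces a non-vanishing shift apart from exceptional constraints. The exception found in \cite{DGHM} consists of nearly complete graphs. The case $c=0$ of (b) gives exceptions with bounded average degree.

Some condition like (A2) is necessary. If all degrees equal $d\ll\sqrt{\log n/\log\log n}$, then $\lambda_1=d$ in the hard ensemble, while $\lambda_1$ is much larger in the soft one \cite{KS}, and the shift tends to $-\infty$. We do not determine the shift when (A2) fails, as it does for $\tau>\frac52$ in (c).

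\paragraph{\bf Outline.}

Section~\ref{sec:ens} collects what we need about the two ensembles. Section~\ref{sec:bound} contains the main estimate. There we do not centre the adjacency matrix. We expand its resolvent in self-avoiding paths, an idea that goes back to Feenberg \cite{Fe}, and control the diagonal entries by a continuity argument of the kind used with the lace expansion \cite{Sl}. All terms are non-negative, so switching estimates for subgraph probabilities suffice. Section~\ref{sec:proof} derives Theorems~\ref{thm:hard}--\ref{thm:shift} and Corollary~\ref{cor}.

\section{Hard and soft constraints on the degrees}\label{sec:ens}

Abbreviate
\[
\xi_i=d_i-1,\qquad\pi_i=\frac{d_i}{m_1},\qquad\delta=\frac{\Delta^2}{m_1}.
\]
In this section $\delta$ is smaller than a suitable absolute constant. In Sections~\ref{sec:ens}--\ref{sec:bound} the constants in $O(\cdot)$ are absolute. The random graph is denoted by $G$, and graphs are identified with their edge sets.

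\paragraph{\bf Hard constraints.}

The following estimate is an instance of the switching method of McKay \cite{McK}. We include its short proof.

\begin{lemma}\label{lem:switch}
Let $F$ be a graph on $[n]$ with $|F|\le m_1/8$ and $\Pro(F\subset G)>0$, and put $r_i=d_i-\deg_F(i)$. For $i\ne j$ with $ij\notin F$,
\[
\Pro(ij\in G\mid F\subset G)=(1+O(\delta))\,\frac{r_ir_j}{m_1-2|F|}.
\]
\end{lemma}

\begin{proof}
We may assume that $r_ir_j>0$. In a graph that contains $F\cup\{ij\}$, choose an oriented edge $kl$ outside $F$ such that $k,l\notin\{i,j\}$ and $ik,jl$ are absent, and replace $ij,kl$ by $ik,jl$. There are $m_1-2|F|-O(\Delta^2)$ choices. The inverse operation starts from a graph that contains $F$ but not $ij$. It chooses edges $ik,jl$ outside $F$, in one of $r_ir_j$ ways, and it is allowed unless $k=l$ or $kl$ is an edge. Double counting gives the upper bound, even for $|F|\le m_1/4$.

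In particular, $\Pro(ij\notin G\mid F\subset G)\ge\frac12$. Apply the upper bound edge by edge to the three cases $k=l$, $kl\in G\setminus F$ and $kl\in F$. Given $F\subset G$ and $ij\notin G$, the expected number of forbidden choices is
\[
O(r_ir_j)\Big(\frac{m_2}{m_1^2}+\frac{m_2^2}{m_1^3}+\frac{|F|\Delta^2}{m_1^2}\Big)=O(\delta r_ir_j).
\]
The same double counting now gives the lower bound.
\end{proof}

\paragraph{\bf Soft constraints.}

Call a law on simple graphs \emph{soft} if its edges are independent, with probabilities $p_{ij}$ that satisfy, for some $z_1,\dots,z_n>0$,
\begin{equation}\label{eq:soft}
p_{ij}=\frac{z_iz_j}{1+z_iz_j}=O(\delta),\qquad\sum_{j\ne i}p_{ij}=(1+O(\delta))\,d_i.
\end{equation}
The probability of a graph is then proportional to $\prod_iz_i^{\deg(i)}$. Hence, conditionally on its degrees, a graph with a soft law is uniform.

\begin{lemma}\label{lem:soft}
The canonical ensemble is soft. The Chung-Lu graph can be coupled so as to contain one graph with a soft law and to be contained in another.
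\end{lemma}

\begin{proof}
For given edge probabilities, independence maximises the entropy. So the canonical $p_{ij}$ maximise the sum of the Bernoulli entropies subject to $\sum_{j\ne i}p_{ij}=d_i$. By Lemma~\ref{lem:switch}, the numbers $\Pro(ij\in G)$ form a feasible point with all entries in $(0,1)$. The maximiser therefore also has all entries in $(0,1)$, and Lagrange multipliers give the form in \eqref{eq:soft}. For distinct $i,j,k,l$ this form implies
\[
p_{ij}p_{kl}(1-p_{ik})(1-p_{jl})=(1-p_{ij})(1-p_{kl})\,p_{ik}p_{jl}\le p_{ik}p_{jl}.
\]
Summing over $k,l$ gives $p_{ij}(m_1-4\Delta-2\Delta^2)\le d_id_j$, so $p_{ij}=O(\delta)$. For the second claim take $z_i=d_i/\sqrt{m_1}$ and $z_i=d_i/\sqrt{m_1-\Delta^2}$.
\end{proof}

\section{Bounds on the edge of the spectrum}\label{sec:bound}

In this section $G$ has law $\Pro$. To reach the eigenvector later, we allow a bounded diagonal perturbation of $A$. Let $\lambda,\alpha>0$ satisfy
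\begin{equation}\label{eq:param}
\Big|\alpha-\frac1\lambda\Big|\le\frac4{\lambda^2},\qquad
g_i:=\frac1{\lambda-\alpha\xi_i}\in(0,\infty),\qquad\sum_i\pi_i\xi_ig_i=1.
\end{equation}
Since $\lambda g_i=1+\alpha\xi_ig_i$, we have $a:=\sum_i\pi_ig_i=(1+\alpha)/\lambda$. Let $\mu$ be the smallest eigenvalue of
\begin{equation}\label{eq:K}
K=\diag(g_i^{-1}+a\xi_i)-A=\lambda-(\alpha-a)\diag(\xi_i)-A.
\end{equation}
The main case is $\lambda=\Lambda$ and $\alpha=1/(\Lambda-1)$, for which $a=\alpha$ and $\mu=\Lambda-\lambda_1$.

\begin{theorem}\label{thm:edge}
There is an absolute constant $\varepsilon>0$ with the following property. Assume \eqref{eq:param}, let $0<\eta\le\lambda$, and put
\[
h_i=\frac1{g_i^{-1}+\eta},\qquad b=\max_ih_i,\qquad\kappa=\lambda\delta.
\]
If
\begin{equation}\label{eq:cond}
b\log n\le\varepsilon,\qquad\kappa\le\varepsilon\eta,\qquad(b+\kappa)\log n\le\varepsilon\eta^2,
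\end{equation}
then
\begin{equation}\label{eq:edge}
\Pro(\mu<-3\eta)=O(n^{-2}),\qquad
\Pro(\mu>6\eta)=O\Big(\frac\kappa\eta+\frac\kappa{\eta^2}+n^{-2}\Big).
\end{equation}
\end{theorem}

After some preparation in Section~\ref{sec:prep}, the two bounds are proved in Sections~\ref{sec:first} and~\ref{sec:second}. We take $\varepsilon$ sufficiently small throughout. The implied constants do not depend on it.

\subsection{Path estimates}\label{sec:prep}

\paragraph{\bf Notation.}

The definitions and \eqref{eq:cond} give
\begin{equation}\label{eq:basic}
\frac1{2\lambda}\le h_i\le b\le\frac1\eta,\qquad b\log n\le\varepsilon\eta,\qquad\delta\le\varepsilon\min\{1,\eta\}.
\end{equation}
In particular $\lambda\ge1/(2\varepsilon)$. By \eqref{eq:param}, $\xi_i<\lambda/\alpha$ for all $i$ and $\xi_ig_i\ge1$ for some $i$. Hence
\begin{equation}\label{eq:basic2}
\tfrac12\lambda\le\Delta\le(1+O(b))\lambda^2,\qquad K_{ii}=\lambda+O(1).
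\end{equation}
Put $w_i=d_ih_i$ and $h_i'=(g_i^{-1}+\eta/2)^{-1}$, and let $\rho=\sum_i\pi_i\xi_ih_i$ and $\rho'=\sum_i\pi_i\xi_ih_i'$. From $g_i-h_i=\eta g_ih_i$ and the analogous identity for $h_i'$ we get
\begin{equation}\label{eq:rho}
1-\rho=\eta\sum_i\pi_i\xi_ig_ih_i\in\Big[\frac\eta{2\lambda},\eta b\Big],\qquad1-\rho'\ge\tfrac12(1-\rho).
\end{equation}
Moreover,
\begin{equation}\label{eq:tilt}
h_i=(1-\tfrac12\eta h_i)\,h_i'\le\eee^{-\eta h_i/2}h_i'.
\end{equation}

A \emph{route} from $i_0$ to $i_\ell$ is a sequence $(i_0,\dots,i_\ell)$, $\ell\ge1$, of distinct vertices, except that $i_0=i_\ell$ is allowed when $\ell\ge3$. Its edges are the pairs $i_{t-1}i_t$. Its \emph{weight} is $\prod_{0<t<\ell}h_{i_t}$ and its \emph{size} is $\sum_{0<t<\ell}h_{i_t}$. It is \emph{short} if its size is at most
\[
L=\frac{40\log n}\eta.
\]
Note that $b\le L$, and that a route of size at most $2L$ has $O(\lambda L)$ edges. Let $R_{ij}$ be the total weight of the short routes from $i$ to $j$ that are contained in $G$.

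\paragraph{\bf Two lemmas.}

\begin{lemma}\label{lem:nbr}
With probability $1-O(n^{-2})$, for all $i$,
\[
-\tfrac54\eta\le\sum_{j\sim i}h_j-a\xi_i\le\tfrac14\eta,\qquad\sum_{j\sim i}h_j^2\le1+O(b).
\]
\end{lemma}

\begin{proof}
Write $h_j=h_0+u_j$, where $h_0=1/(\lambda+\eta)$ and $u_j=\alpha h_0\xi_jh_j\in[0,b]$. Then $\bar u:=\sum_j\pi_ju_j=\alpha h_0\rho$, so $\Delta\bar u=O(1)$. Fix $i$, put $X=\sum_{j\sim i}u_j$, and reveal the neighbours $J_1,\dots,J_{d_i}$ of $i$ in a uniformly random order. Given $J_1,\dots,J_t$, the graph is uniform among those that contain the $t$ revealed edges. By Lemma~\ref{lem:switch}, $J_{t+1}$ then equals a given $j\notin\{i,J_1,\dots,J_t\}$ with probability $(1+O(\delta))\pi_j$. The excluded vertices contribute at most $\Delta(b+X)/m_1$ to $\bar u$. Hence the conditional means of the $u_{J_t}$ add up to $d_i\bar u+O(\delta(1+X))$, and their conditional variances add up to at most $2bd_i\bar u=O(b)$.

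By Freedman's inequality \cite{Fr}, a martingale with increments bounded by $b$ and total conditional variance at most $V$ deviates by $s$ with probability at most $2\exp(-s^2/(2V+2bs))$. So, with probability $1-O(n^{-3})$,
\[
X=d_i\bar u+O\big(\sqrt{b\log n}+\delta(1+X)\big).
\]
By \eqref{eq:cond} and \eqref{eq:basic}, this implies $X=O(1)$ and
\[
\sum_{j\sim i}h_j=\xi_i(h_0+\bar u)+O(\sqrt\varepsilon\,\eta).
\]
The first claim follows because, by \eqref{eq:basic2} and \eqref{eq:rho},
\[
0\le\xi_i(a-h_0-\bar u)=\xi_ih_0\Big(\frac{(1+\alpha)\eta}\lambda+\alpha(1-\rho)\Big)\le(1+O(b))\eta.
\]
The second follows from $\sum_{j\sim i}h_j^2\le\Delta h_0^2+2bX$.
\end{proof}

Let $q_0=\lceil3\log n\rceil$, and for $1\le q\le q_0$ put
\[
\epsilon_q=\frac\kappa\eta+\frac{qb\kappa\log n}{\eta^2}.
\]
Then $qb=O(\varepsilon)$, $\epsilon_q=O(\varepsilon)$ and $\epsilon_1\le2\kappa/\eta$. By \eqref{eq:basic}--\eqref{eq:rho} we have $\delta\le2(1-\rho)\kappa/\eta$ and $\lambda/m_1\le8b\delta$, so that
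\begin{equation}\label{eq:errors}
\delta+qbL\delta+\frac{q\lambda L}{m_1}=O(\epsilon_q)\,(1-\rho).
\end{equation}

\begin{lemma}\label{lem:routes}
Let $1\le q\le q_0$, and let $F$ be a union of at most $q$ short routes with $\Pro(F\subset G)>0$. Let $A_F$ be its adjacency matrix, $H=\diag(h_i)$ and $T=\sum_{k\ge0}A_F(HA_F)^k$. Then
\begin{equation}\label{eq:T}
T_{ii}\le4qb,\qquad(Tw)_i\le\Delta,\qquad\langle w,Tw\rangle\le8qbL\Delta^2,
\end{equation}
and, for all $i,j$,
\begin{equation}\label{eq:routes}
\Exp[R_{ij}\mid F\subset G]\le T_{ij}+(1+O(\epsilon_q))\,\frac{(d_i+(Tw)_i)(d_j+(Tw)_j)}{m_1(1-\rho)}.
\end{equation}
\end{lemma}

\begin{proof}
The degrees of $F$ are at most $2q$, so the row sums of $HA_F$ are at most $2qb\le\frac12$. The entries of $A_F(HA_F)^k$ are at most $(2qb)^k$, and the row sums of $T$ are at most $4q$. This gives the first two bounds in \eqref{eq:T}. For the third,
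\[
\langle w,Tw\rangle\le\Delta^2\langle h,Th\rangle\le2b\Delta^2\sum_kh_k\deg_F(k)\le2b\Delta^2q(2L+2b).
\]

Call an edge of a route \emph{new} if it is not in $F$. We apply Lemma~\ref{lem:switch} to the new edges one at a time, which is allowed by \eqref{eq:errors}. The conditional probability that a short route lies in $G$ is then at most a product of the following factors: $d_k$ for every vertex $k$ on exactly one new edge, $d_k\xi_k$ for every vertex $k$ on two new edges, and $1/\tilde m$ for every new edge, where
\[
\tilde m=m_1\big(1-O(\epsilon_q)(1-\rho)\big).
\]

Routes without new edges contribute at most $T_{ij}$. We cut every other route at its new edges and sum over the pieces independently. The piece before the first new edge is the vertex $i$ or a walk in $F$, and contributes at most $d_i+(Tw)_i$. The same holds at the other end. A piece between two new edges is a single vertex or a walk in $F$, and contributes at most $m_1\rho+\langle w,Tw\rangle$. Summing the geometric series over the number of new edges gives the bound
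\[
\frac{(d_i+(Tw)_i)(d_j+(Tw)_j)}{\tilde m-m_1\rho-\langle w,Tw\rangle}.
\]
By \eqref{eq:errors} and \eqref{eq:T}, the denominator is $(1-O(\epsilon_q))m_1(1-\rho)>0$.
\end{proof}

\paragraph{\bf Walk expansion.}

Suppose that $M=K+\sigma$ is positive definite. The non-negative matrix with entries $A_{ij}/\sqrt{M_{ii}M_{jj}}$ then has spectral radius less than $1$, so
\begin{equation}\label{eq:walks}
(M^{-1})_{ij}=\sum_{r\ge0}\ \sum_{i=j_0\sim j_1\sim\dots\sim j_r=j}\ \prod_{t=0}^r\frac1{M_{j_tj_t}}.
\end{equation}
We call the product the \emph{$M$-weight} of the walk. The same formula holds for the minor $M^{(k)}$ obtained by removing vertex $k$, with the walks required to avoid $k$.

\subsection{Estimate of the first probability}\label{sec:first}

\begin{lemma}\label{lem:cycles}
With probability $1-O(n^{-2})$, for every $i$ the routes in $G$ from $i$ to $i$, short or not, have total weight at most $\eta$.
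\end{lemma}

\begin{proof}
{\bf 1.} By Lemma~\ref{lem:routes} and \eqref{eq:rho}, for every union $F$ of at most $q_0$ short routes with $\Pro(F\subset G)>0$,
\[
\Exp[R_{ii}\mid F\subset G]\le4q_0b+O(\kappa/\eta)=O(\varepsilon\eta)\le\frac\eta{2\eee}.
\]
Expanding all factors but one as sums over routes, we obtain by induction that $\Exp[R_{ii}^{q_0}]\le(\eta/2\eee)^{q_0}$. Hence $\Pro(R_{ii}>\eta/2)\le n^{-3}$.

\medskip\noindent
{\bf 2.} It remains to treat the routes that are not short. In this step we consider self-avoiding paths, single vertices included, and compute their weight and size from all their vertices. Let $W$ be the total weight of the paths in $G$ with size in $(L,2L]$. Let $W'$ be $1$ plus the total weight of those with size at most $L$. Since $b\le L$, the interior of a route that is not short can be cut greedily into $k\ge1$ paths of the first kind and at most one of the second kind. So, for each $i$, these routes have total weight at most $W'\sum_{k\ge1}W^k$.

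Keep the sizes, but compute the weights with $h'$ instead of $h$. As in the proof of Lemma~\ref{lem:routes}, with $F=\emptyset$ and $q=1$, the paths in $G$ of size at most $2L$ then have expected total weight at most
\[
n+\frac{m_1^2}{\tilde m-m_1\rho'}=n+O\Big(\frac{m_1\lambda}\eta\Big)=O(n^4).
\]
Here we used $h_i'\le1$, \eqref{eq:rho}, and $1/\eta\le2\lambda\le4n$. Therefore $\Exp[W']=O(n^4)$, and \eqref{eq:tilt} gives $\Exp[W]=O(\eee^{-\eta L/2}n^4)=O(n^{-16})$. With probability $1-O(n^{-2})$ we have $W'\le n^6$ and $W\le n^{-14}$, and then $W'\sum_{k\ge1}W^k\le2n^{-8}\le\eta/2$.
\end{proof}

We now prove the first bound in \eqref{eq:edge}. Work on the events of Lemmas~\ref{lem:nbr} and~\ref{lem:cycles}. Let $\Sigma$ be the set of $\sigma$ for which $M=K+\sigma$ is positive definite and $(M^{-1})_{ii}\le h_i$ for all $i$. This set is bounded from below and contains all large $\sigma$. It is closed, because on $\Sigma$ the smallest eigenvalue of $M$ is at least $1/\sum_ih_i$. Take $\sigma=\min\Sigma$, and suppose that $\sigma\ge3\eta$. The Schur complement formula reads
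\[
\frac1{(M^{-1})_{ii}}=M_{ii}-\sum_{j,k\sim i}\big((M^{(i)})^{-1}\big)_{jk}.
\]
By loop erasure, a walk from $j$ to $k$ that avoids $i$ is a self-avoiding path $(j_0,\dots,j_r)$ with a closed walk inserted at each vertex. By \eqref{eq:walks}, the walks that belong to a given path have total $M$-weight at most $\prod_t(M^{-1})_{j_tj_t}\le\prod_th_{j_t}$. For $j=k$ the path is a single vertex. For $j\ne k$ it is the interior of a route from $i$ to $i$. Hence, for all $i$,
\[
\frac1{(M^{-1})_{ii}}\ge\frac1{g_i}+a\xi_i+\sigma-\sum_{j\sim i}h_j-\eta\ge\frac1{g_i}+\frac74\eta>\frac1{h_i}.
\]
All inequalities that define $\Sigma$ are thus strict at $\sigma$, which contradicts minimality. So $\sigma<3\eta$, and $\mu>-\sigma>-3\eta$.

\subsection{Estimate of the second probability}\label{sec:second}

Put $y_i=h_iw_i$ and $Y=\sum_{i\ne j}y_iR_{ij}y_j$. The second bound in \eqref{eq:edge} follows at once from the next two lemmas.

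\begin{lemma}\label{lem:cover}
On the event of Lemma~\ref{lem:nbr}, if $\mu>6\eta$, then $\max_ig_i\le1/\eta$ and $Y<\|w\|^2/(4\eta)$.
\end{lemma}

\begin{proof}
The matrix $M=K-2\eta$ has smallest eigenvalue larger than $4\eta$. Walks in $G$ from $i$ correspond bijectively to walks from a fixed lift of $i$ in the universal covering tree of its component. For $j\sim i$, let $\zeta_{ij}$ be the total $M$-weight of the closed walks in this tree that start at the lift of $i$ and do not use the edge from it towards $j$. Then $1/M_{ii}\le\zeta_{ij}\le(M^{-1})_{ii}<\infty$, and decomposition into excursions gives
\begin{equation}\label{eq:tree}
\frac1{\zeta_{ij}}=\frac1{g_i}+a\xi_i-2\eta-\sum_{k\sim i,\,k\ne j}\zeta_{ki}.
\end{equation}
By \eqref{eq:basic2}, $\zeta_{ki}\ge1/K_{kk}\ge a-O(\lambda^{-2})$. Therefore
\begin{equation}\label{eq:apriori}
0<\frac1{\zeta_{ij}}\le\frac1{g_i}-2\eta+O(1).
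\end{equation}
If $g_i>1/\eta$ for some $i$, then $b>1/(2\eta)$, so $\eta>1/(2\varepsilon)$ and the right-hand side of \eqref{eq:apriori} is negative. This proves the first claim.

Let $s=\max_{i\sim j}(\zeta_{ij}^{-1}-g_i^{-1})$. By \eqref{eq:apriori}, $s$ is bounded above by an absolute constant. Suppose that $s>\eta$. Then $\zeta_{ki}\ge(h_k^{-1}+s-\eta)^{-1}\ge h_k-(s-\eta)h_k^2$ for all $k\sim i$. Insert this into \eqref{eq:tree} at a maximising pair and use Lemma~\ref{lem:nbr}, to get
\[
s\le-2\eta+\tfrac54\eta+b+(s-\eta)(1+O(b))\le s-\tfrac74\eta+O(b).
\]
This is impossible because $b\le\varepsilon\eta$. Hence $s\le\eta$, that is, $\zeta_{ij}\ge h_i$ for all $i\sim j$.

Now lift a route $(i_0,\dots,i_\ell)$ in $G$ with $i_0\ne i_\ell$. At $i_t$, $t<\ell$, insert a closed walk counted by $\zeta_{i_ti_{t+1}}$, and at $i_\ell$ insert one counted by $\zeta_{i_\ell i_{\ell-1}}$. Different routes and different insertions give different walks. By \eqref{eq:walks}, it follows that $(M^{-1})_{ij}\ge h_iR_{ij}h_j$ for $i\ne j$. Thus $Y\le\langle w,M^{-1}w\rangle<\|w\|^2/(4\eta)$.
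\end{proof}

\begin{lemma}\label{lem:second}
If $\max_ig_i\le1/\eta$, then $\Pro\big(Y<\|w\|^2/(4\eta)\big)=O(\kappa/\eta+\kappa/\eta^2+n^{-2})$.
\end{lemma}

\begin{proof}
We have $g_i\le2h_i$, so \eqref{eq:rho} gives $1-\rho\le2\eta\|w\|^2/m_1$. Therefore
\begin{equation}\label{eq:Y0}
Y_0:=\frac{\|w\|^4}{m_1(1-\rho)}\ge\frac{\|w\|^2}{2\eta},\qquad\|w\|^2\ge\frac{m_1}{4\lambda}.
\end{equation}
We show that $Y$ is close to $Y_0$ in $L^2$.

\medskip\noindent
{\bf 1.} Let $F$ be one short route with $\Pro(F\subset G)>0$, and apply Lemma~\ref{lem:routes} with $q=1$. Note that $\sum_iy_id_i=\|w\|^2$ and $y_i\le bw_i$. By \eqref{eq:T}, \eqref{eq:Y0} and $b\le1/\eta$,
\[
\langle y,Tw\rangle\le8b^2L\Delta^2=O(\kappa/\eta)\|w\|^2,\qquad
\langle y,Ty\rangle\le8b^3L\Delta^2=O(\kappa/\eta)Y_0.
\]
So \eqref{eq:routes} gives $\Exp[Y\mid F\subset G]\le(1+O(\kappa/\eta))Y_0$. The same holds for $F=\emptyset$. Expanding one factor of $Y^2$ as a sum over routes, we get
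\begin{equation}\label{eq:Y2}
\Exp[Y^2]\le(1+O(\kappa/\eta))\,Y_0^2.
\end{equation}

\medskip\noindent
{\bf 2.} Put $\psi_k=\pi_k\xi_kh_k$. Define a probability measure $Q$ on all vertex sequences $(i_0,\dots,i_\ell)$, $\ell\ge1$, by
\[
Q(i_0,\dots,i_\ell)=(1-\rho)\,\frac{w_{i_0}^2w_{i_\ell}^2}{\|w\|^4}\prod_{0<t<\ell}\psi_{i_t}.
\]
By Lemma~\ref{lem:switch}, a short route with distinct ends lies in $G$ with probability at least $(1-O(\delta\ell))\,m_1^{-\ell}d_{i_0}d_{i_\ell}\prod_{0<t<\ell}d_{i_t}\xi_{i_t}$. The $Q$-mean of $\ell$ is $1/(1-\rho)\le2\lambda/\eta$. Hence
\[
\frac{\Exp[Y]}{Y_0}\ge1-O(\kappa/\eta)-Q(\text{a vertex is repeated})-Q(\text{the size exceeds }L).
\]
By \eqref{eq:rho} and \eqref{eq:tilt}, the last term is at most $\eee^{-\eta L/2}(1-\rho)/(1-\rho')\le2n^{-20}$. The $Q$-mean number of pairs of equal interior vertices is
\[
\frac{\sum_k\psi_k^2}{(1-\rho)^2}\le\frac{\delta\sum_k\pi_k\xi_kh_k^2}{(1-\rho)^2}\le\frac\delta{\eta(1-\rho)}\le\frac{2\kappa}{\eta^2}.
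\]
An end equals an interior vertex with probability at most $2\delta b/(1-\rho)=O(\kappa/\eta)$. The two ends are equal with probability at most $\Delta^2b^2/\|w\|^2\le4\kappa b^2=O(\kappa/\eta)$. Thus
\[
\Exp[Y]\ge\big(1-O(\kappa/\eta+\kappa/\eta^2+n^{-2})\big)Y_0.
\]
Together with \eqref{eq:Y2}, this gives $\Exp[(Y/Y_0-1)^2]=O(\kappa/\eta+\kappa/\eta^2+n^{-2})$. The claim follows from Chebyshev's inequality, since $\|w\|^2/(4\eta)\le Y_0/2$.
\end{proof}

This completes the proof of Theorem~\ref{thm:edge}.

\section{Proof of the main theorems}\label{sec:proof}

In this section
\[
a=\frac1{\Lambda-1},\qquad g_i=\frac1{\Lambda-a\xi_i},\qquad g_*=\max_ig_i,\qquad\kappa=\Lambda\delta.
\]

\paragraph{\bf Proof of Theorem~\ref{thm:hard}.}

We apply Theorem~\ref{thm:edge} with $\lambda=\Lambda$ and $\alpha=a$, so that $\mu=\Lambda-\lambda_1$.

(a) Since $1/g_*\ge\Lambda-\sqrt\Delta-1$, Assumption~\ref{ass} gives
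\begin{equation}\label{eq:small}
(g_*+\kappa)\log n\to0.
\end{equation}
Fix $\eta_0>0$. For large $n$, \eqref{eq:cond} holds for all $\eta\in[\eta_0,\Lambda]$. Because $0\le\lambda_1\le n$, we get $\Exp[(\lambda_1-\Lambda)_+]\le3\eta_0+O(1/n)$ and
\[
\Exp[(\Lambda-\lambda_1)_+]\le6\eta_0+6\int_{\eta_0}^\Lambda\Pro(\mu>6\eta)\,\mathrm d\eta
=6\eta_0+O\Big(\kappa\log\frac\Lambda{\eta_0}+\frac\kappa{\eta_0}+\frac1n\Big).
\]
Let $n\to\infty$ and then $\eta_0\downarrow0$.

(b) Take $\eta=B(\log n+\kappa)$, where $B$ is a large constant. Then $\eta=o(\Lambda)$, and \eqref{eq:cond} holds because $b\le1/\eta$. So $\Pro(|\lambda_1-\Lambda|>6\eta)=O(1/B+n^{-2})$. \qed

\paragraph{\bf Expansion.}

For the proof of Theorem~\ref{thm:shift} we impose Assumption~\ref{ass}, so \eqref{eq:small} holds. Define
\[
\beta=\sum_i\pi_i\xi_ig_i^2,\qquad\beta'=\frac1{\Lambda^2}\sum_i\pi_i\xi_i^2g_i^2,\qquad
\Phi_t(\lambda)=\sum_i\frac{\pi_i\xi_i}{\lambda-\big(\frac1{\lambda-1}+\frac t{\Lambda^2}\big)\xi_i}.
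\]
Then $\beta\ge1/\Lambda$, $0\le\beta'\le\beta$ and $\Phi_0(\Lambda)=1$. For bounded $x$ and $t$, the $i$-th denominator in $\Phi_t(\Lambda+x)$ is $g_i^{-1}+x+(x-t)\xi_i/\Lambda^2+O(1/\Lambda)$. Since $g_*\to0$, it follows that, uniformly for bounded $x$ and $t$,
\begin{equation}\label{eq:Phi}
\Phi_t(\Lambda+x)=1-x(\beta+\beta')+t\beta'+o(\beta).
\end{equation}

Next, $g_i^{-1}=\Lambda-d_i/\Lambda+O(1)$, so $g_i\sim\Lambda/(\Lambda^2-d_i)$ uniformly in $i$. Also $\sum_i\pi_ig_i=a\to0$ and $\sum_i\pi_ig_i^2\le ag_*=o(\beta)$. We may therefore exchange $\xi_i$ and $d_i$, to obtain
\begin{equation}\label{eq:sums}
\frac1{m_1}\sum_i\frac{d_i^2}{\Lambda^2-d_i}\sim\frac1\Lambda,\qquad
\frac1{m_1}\sum_i\frac{d_i^2(\Lambda^2+d_i)}{(\Lambda^2-d_i)^2}\sim\beta+\beta'.
\end{equation}
Moreover, $g_i(1-\xi_i/\Lambda^2)\sim1/\Lambda$ uniformly in $i$, so $\beta-\beta'\sim1/\Lambda$. Consequently,
\begin{equation}\label{eq:Zbeta}
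Z=\frac1{\Lambda(\beta+\beta')}+o(1)=1-\frac{2\beta'}{\beta+\beta'}+o(1).
\end{equation}

\paragraph{\bf Proof of Theorem~\ref{thm:shift}(a).}

Since $\lambda_1$ increases when edges are added, by Lemma~\ref{lem:soft} it suffices to treat a soft law $\Pro^*$. Let $\vec D=(D_i)$ be the random degrees. We first locate $\Lambda(\vec D)$, and then condition on $\vec D$.

\medskip\noindent
{\bf 1.} Note that $\delta\sqrt\Delta\le\kappa\to0$ and $\Delta\ge\Lambda\gg\log n$. By \eqref{eq:soft} and Bernstein's inequality, with probability tending to $1$,
\begin{equation}\label{eq:degrees}
\max_i|D_i-d_i|=O\big(\sqrt{\Delta\log n}\big).
\end{equation}
Let $x=x_n$ be deterministic and bounded, and put
\[
\lambda=\Lambda+x,\qquad\alpha=\frac1{\lambda-1},\qquad f(u)=\frac{u(u-1)}{\lambda-\alpha(u-1)}.
\]
Then $f''(u)=2\lambda(\lambda+\alpha)(\lambda-\alpha(u-1))^{-3}$. On the event \eqref{eq:degrees} we have $\alpha|D_i-d_i|=O(\sqrt{\log n})=o(1/g_*)$. So the denominator of $f$ is $(1+o(1))/g_i$ between $d_i$ and $D_i$, uniformly in $i$. Taylor's formula gives
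\begin{equation}\label{eq:Taylor}
\frac1{m_1}\sum_if(D_i)=\Phi_0(\lambda)+S_1+(1+o(1))S_2,
\end{equation}
where, with $c_i=\Lambda^2g_i^3$,
\[
S_1=\frac1{m_1}\sum_if'(d_i)(D_i-d_i),\qquad S_2=\frac1{m_1}\sum_ic_i(D_i-d_i)^2.
\]

\medskip\noindent
{\bf 2.} The identity $\Lambda g_i=1+a\xi_ig_i$ implies $\Lambda^2g_*^2=O(\Delta)$ and $f'(d_i)=O(\Lambda d_ig_i^2)$. In particular,
\[
\sum_i\pi_i|f'(d_i)|=O(\Lambda\beta),\qquad\max_i|f'(d_i)|=O(\Delta^2/\Lambda).
\]
By \eqref{eq:soft} and the independence of the edges,
\[
\Exp^*[S_1]=O(\delta\Lambda\beta)=O(\kappa\beta),\qquad
\Var^*(S_1)=O\Big(\frac1{m_1}\sum_i\pi_if'(d_i)^2\Big)=O(\delta\beta).
\]
Since $\delta\le\kappa\beta$, we conclude that $S_1=o_{\Pro^*}(\beta)$.

\medskip\noindent
{\bf 3.} The same identity gives
\[
\sum_i\pi_ic_i=\sum_i\pi_ig_i(1+a\xi_ig_i)^2=a+2a\beta+O(g_*\beta)=\frac1\Lambda+o(\beta).
\]
Uniformly in $i$, we have $\Exp^*[(D_i-d_i)^2]=(1+O(\delta))d_i+O(\delta^2d_i^2)\sim d_i$. Hence $\Exp^*[S_2]=1/\Lambda+o(\beta)$.

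The variance of $(D_i-d_i)^2$ is $O(d_i^2)$. For $i\ne j$, the degrees $D_i$ and $D_j$ share only the edge $ij$. Its presence changes the conditional mean of $(D_i-d_i)^2$ by $O(1+\delta d_i)=O(\sqrt{d_i})$. So the covariance of the two squares is $O(p_{ij}\sqrt{d_id_j})$. Using $2c_ic_j\sqrt{d_id_j}\le c_i^2d_i+c_j^2d_j$ and $\max_ic_i=O(\Delta)$, we get
\[
\Var^*(S_2)=O\Big(\frac1{m_1^2}\sum_ic_i^2d_i^2\Big)=O(\delta\beta)=o(\beta^2).
\]
Thus $S_2=1/\Lambda+o_{\Pro^*}(\beta)$.

\medskip\noindent
{\bf 4.} Since $1/m_1\le\delta/\Lambda^2\le\delta\beta^2$, we also have
\[
\frac1{m_1}\sum_iD_i=1+O(\delta)+O_{\Pro^*}(m_1^{-1/2})=1+o_{\Pro^*}(\beta).
\]
Combining this with \eqref{eq:Phi}, \eqref{eq:Zbeta} and \eqref{eq:Taylor}, we find
\[
\frac{\sum_if(D_i)}{\sum_iD_i}=1+(Z-x)(\beta+\beta')+o_{\Pro^*}(\beta).
\]
The left-hand side is the decreasing function in \eqref{eq:Lambda} for the sequence $\vec D$, evaluated at $\Lambda+x$. Taking $x=Z\pm\eta_0$, with $\eta_0>0$ arbitrary, gives
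\[
\Lambda(\vec D)=\Lambda+Z+o_{\Pro^*}(1).
\]

\medskip\noindent
{\bf 5.} On the event \eqref{eq:degrees}, $\max_i\sqrt{D_i}=\sqrt\Delta+O(\sqrt{\log n})$. Hence, on an event of probability tending to $1$, the sequence $\vec D$ with its zeros removed satisfies Assumption~\ref{ass} uniformly. Given $\vec D$ the graph is uniform, so Theorem~\ref{thm:hard}(a) yields $\lambda_1-\Lambda-Z\to0$ in $\Pro^*$-probability.

For a symmetric matrix with independent entries bounded by $1$, the largest eigenvalue differs from its median by more than $s$ with probability at most $4\eee^{-s^2/32}$ \cite{AKV}. The variables $\lambda_1-\Lambda-Z$ are therefore uniformly integrable, and the convergence holds in $L^1$. Together with Theorem~\ref{thm:hard}(a), this gives \eqref{eq:shift}. \qed

\paragraph{\bf Proof of Theorem~\ref{thm:shift}(b).}

Let $t\in\{-1,1\}$. By \eqref{eq:Phi}, the equation $\Phi_t(\lambda)=1$ has a solution
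\[
\lambda=\Lambda+\frac{t\beta'}{\beta+\beta'}+o(1).
\]
This $\lambda$ and $\alpha=1/(\lambda-1)+t/\Lambda^2$ satisfy \eqref{eq:param} for large $n$. The matrix in \eqref{eq:K} is
\[
K=\lambda-\frac t{\Lambda^2}\Big(1-\frac1\lambda\Big)\diag(\xi_i)-A.
\]
By \eqref{eq:small}, condition \eqref{eq:cond} holds for every fixed $\eta>0$ and large $n$. So Theorem~\ref{thm:edge} gives $\langle v,Kv\rangle\ge-o_{\Pro}(1)$. Since $\langle v,Av\rangle=\lambda_1=\Lambda+o_{\Pro}(1)$, this means that
\[
\frac t{\Lambda^2}\sum_id_iv_i^2\le\frac{t\beta'}{\beta+\beta'}+o_{\Pro}(1).
\]
The two signs of $t$ together give $\Lambda^{-2}\sum_id_iv_i^2=\beta'/(\beta+\beta')+o_{\Pro}(1)$. Now \eqref{eq:vector} follows from \eqref{eq:Zbeta}. \qed

\paragraph{\bf Proof of Corollary~\ref{cor}.}

(a) Here $\Lambda^2-d_i\asymp\Lambda^2$ uniformly in $i$, so \eqref{eq:sums} gives $\Lambda\asymp\nu$. By \eqref{eq:Z},
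\[
\frac1Z-1=\frac{2\sum_id_i^3(\Lambda^2-d_i)^{-2}}{\sum_id_i^2(\Lambda^2-d_i)^{-1}}\asymp\frac{m_3}{\Lambda^2m_2}\asymp\frac{m_1^2m_3}{m_2^3}.
\]

(b) Equation \eqref{eq:Lambda} becomes $\Lambda-(\Delta-1)/(\Lambda-1)=\nu-1$. Hence $\Lambda/\sqrt\Delta\to x$, where $x\ge1$ solves $x-1/x=c$. Then (A1) holds because $\Delta\le n^{1/3}$. Since $\Lambda\le\Delta$, we have $\nu-1\le\Lambda-\Delta/\Lambda\le2(\Lambda-\sqrt\Delta)$, which gives (A2). As $\nu\to\infty$, the vertices of degree $1$ are negligible in both sums in \eqref{eq:Z}. So
\[
Z\to\frac{x^2-1}{x^2+1}=\frac c{\sqrt{c^2+4}}.
\]

(c) We have $m_1\sim n\sum_kkp_k$. If $2<\tau<\frac52$, then $\nu\asymp\Delta^{3-\tau}\gg\sqrt\Delta$, so $\Lambda\sim\nu$ by \eqref{eq:size}. Assumption~\ref{ass} follows, and $Z\to1$ because $\Delta\ll\Lambda^2$.

If $\tau=\frac52$, then for every continuous function $\varphi$ on $[0,1]$,
\[
\frac1{m_1\sqrt\Delta}\sum_id_i^2\,\varphi\big(\sqrt{d_i/\Delta}\,\big)\to\frac1\vartheta\int_0^1\varphi(s)\,\mathrm ds.
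\]
Hence, for fixed $x>1$,
\[
\Phi_0(x\sqrt\Delta)\to\frac1\vartheta\int_0^1\frac{x\,\mathrm ds}{x^2-s^2}=\frac{\operatorname{artanh}(1/x)}\vartheta.
\]
By monotonicity, $\Lambda/\sqrt\Delta\to\coth\vartheta>1$, and Assumption~\ref{ass} follows. Finally, with $x=\coth\vartheta$,
\[
Z\to\int_0^1\frac{\mathrm ds}{x^2-s^2}\Bigg/\int_0^1\frac{x^2+s^2}{(x^2-s^2)^2}\,\mathrm ds
=\frac{\vartheta(x^2-1)}x=\frac{2\vartheta}{\sinh2\vartheta}.
\]
In each case the claim follows from Theorems~\ref{thm:hard}(a) and~\ref{thm:shift}(a). \qed

\end{document}
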